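# The Price of Orthogonality in Convolutional Analysis Operator Learning: Width versus Redundancy

Claude

*Autonomous unpublished manuscript*

***Abstract*—**Convolutional analysis operator learning (CAOL) obtains a tight frame by imposing orthogonality on a filter matrix, which is usually square. This paper determines how wide the kernels must be before this restriction costs no sparsity. For single-channel images, every tight frame with $K$ linear-phase filters can be folded into a square orthogonal bank with almost the same training cost, on any data. The kernel area is $2^{K/2}$ times a polynomial in the original filter size and the inverse accuracy. The main result is that this exponent is exact. For every factor $\Gamma$, there are an image and a $K$-filter tight frame, both of size polynomial in $K$ and $\Gamma$, for which every square orthogonal bank of area below $2^{K/2-3}$ costs more than $\Gamma$ times as much. The proof shows that any competitive bank contains an approximate solution of the Hurwitz matrix equations. With two input channels, no width suffices in the worst case, and almost none of the redundancy can be removed.

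## I. Introduction

Sparsifying filters learned from data need a constraint that stops them from discarding the signal. A natural choice is the *tight-frame* (TF) condition. The CAOL model of Chun and Fessler [1], like the data-driven tight frames of [2], enforces it through a stronger condition: the matrix whose columns are the filters has orthogonal rows of equal norm. The filter update then reduces to a singular value decomposition. In the experiments of [1] with this constraint the matrix is square, and increasing the size and number of the kernels together sharpened edges in tomographic reconstructions.

Does the stronger constraint give up sparsity? Overcomplete analysis operators [3], [4] were developed to obtain richer models, and Pfister and Bresler [5] pointed out that conditions on the patch matrix exclude many valid filter banks. A smaller feasible set need not perform worse, however, because wider kernels might compensate. Existing theory treats convergence [1], dependence on training data [6], and constructions of TF operators [7]. To our knowledge, no earlier result compares the attainable costs over all kernel widths.

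This paper shows that *1)* for one input channel, width can replace all redundancy; *2)* in the worst case, the kernel area that replaces $K$ linear-phase filters of polynomial size is $2^{K/2+o(K)}$; and *3)* for two input channels, width cannot replace redundancy. The lower bounds concern global minima, so they apply to every learning algorithm.

The construction in *1)* uses Williamson's device of substituting commuting symmetric matrices into an orthogonal design [8]. Such designs solve the Hurwitz equations [9] and also underlie space-time codes [10]. The closest precedent for removing frame redundancy is the Wilson basis [11], which folds a Gabor frame of redundancy two into an orthonormal basis. Dimension bounds for approximately anticommuting matrices are known in quantum information [12], [13], and we prove the version needed here. The main new step is to show that *sparsity alone forces these algebraic relations* on an otherwise arbitrary filter bank.

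Section II defines the costs. Section III gives the folding theorem, and Section IV states its converses. Section V proves the converses from four lemmas, and Section VI discusses their scope. Sections with the prefix "S" contain the remaining proofs.

## II. Backgrounds: Two Constraints for One Cost

Let $x_1,\dots,x_L\in\ell^2(\mathbb Z^\nu)$ be training images, and put $\mathcal E:=\frac12\sum_l\|x_l\|_2^2$. The Appendix lists general notation. For finitely supported filters $D=\{d_1,\dots,d_K\}$, minimizing the CAOL cost [1, (P0)] over the sparse codes gives

$$
F_\alpha(D):=\min_{\{z_{l,k}\}}\sum_{l,k}\tfrac12\|d_k\circledast x_l-z_{l,k}\|_2^2+\alpha\|z_{l,k}\|_0=\sum_{l,k,i}\phi_\alpha\big((d_k\circledast x_l)(i)\big),\tag{1}
$$

where $\phi_\alpha(y):=\min\{|y|^2/2,\alpha\}$. We call $D$ a *TF bank* if $\sum_k\|d_k\circledast x\|_2^2=\|x\|_2^2$ for all $x$. A sequence has *radius* $r\ge1$ if it is supported in $[-r,r]^\nu$. Write $\tilde d(i):=\overline{d(-i)}$ and $\tilde D:=\{\tilde d_k\}$. A filter has *linear phase* if $\tilde d=\pm d$.

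An *orthogonal bank of size $(R,K')$* consists of $K'$ filters on a cube of side $n$ and area $R=n^\nu$, whose matrix $Q\in\mathbb C^{R\times K'}$ satisfies the constraint of [1, (P1)]:

$$
QQ^H=\tfrac1R I.\tag{2}
$$

It is *square* if $K'=R$. The reversed filters, multiplied by $\sqrt R$, are the rows of an isometry $W:\mathbb C^R\to\mathbb C^{K'}$. If $x_l[i]$ denotes the patch of $x_l$ at position $i$, then

$$
F^\perp_\alpha(Q):=F_{\alpha/R}(Q)=\frac1R\sum_{l,i,j}\phi_\alpha\big((Wx_l[i])_j\big).\tag{3}
$$

The rescaling puts (1) and (3) in the same units. Each of the $R$ tilings by non-overlapping patches gives a complete representation, and (3) averages over them. Both costs therefore equal half the discarded energy plus $\alpha$ per coefficient kept in one norm-preserving representation. Since $F_\alpha(Q)\ge F_\alpha^\perp(Q)$, our lower bounds also hold without the rescaling.

The function $\sqrt{2\phi_\alpha}$ is $1$-Lipschitz. Hence, for TF banks and for orthogonal banks, the respective cost satisfies

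$$
F(x)\le 2F(x')+\|x-x'\|_2^2\tag{4}
$$

as a function of the training data.

## III. Folding: Replacing Redundancy by Width

**Definition III.1** (Hurwitz family). Matrices $A_1,\dots,A_K\in\mathbb C^{M'\times M}$ form a *Hurwitz family* if

$$
A_k^HA_l+A_l^HA_k=2\delta_{kl}I,\quad\forall k,l.\tag{5}
$$

The family is *monomial* if every column of every $A_k$ has exactly one nonzero entry.

With the Pauli matrices $\sigma_x,\sigma_y,\sigma_z$, the $2p+1$ Hermitian matrices

$$
\sigma_z^{\otimes(j-1)}\otimes\sigma_x\otimes I,\quad \sigma_z^{\otimes(j-1)}\otimes\sigma_y\otimes I\quad(j\in[p]),\qquad\sigma_z^{\otimes p}\tag{6}
$$

form a square monomial family with $M=2^p$.

**Theorem III.2** (Folding). *Fix any training set, $\alpha>0$ and $0<\epsilon\le1$. Let $D$ be a TF bank with $K$ filters of radius $r$. Let $R=n^\nu\ge M(21\nu^2r/\epsilon^2)^\nu$, with $M$ as specified below.*

*a) If the filters have linear phase and a monomial Hurwitz family of $K$ matrices of size $M'\times M$ exists, then an orthogonal bank with $K'\le(M'/M)R$ satisfies*

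$$
F_\alpha^\perp(Q)\le F_\alpha(D)+\epsilon\mathcal E.
$$

*In particular, $M=2^{\lfloor K/2\rfloor}$ gives a square bank.*

*b) For arbitrary filters and $M=2^K$, a square orthogonal bank satisfies*

$$
F_\alpha^\perp(Q)\le\tfrac12\big(F_\alpha(D)+F_\alpha(\tilde D)\big)+\epsilon\mathcal E.
$$

*This bank is real if $D$ is real.*

*Proof.* See Section S.I.

**Remark III.3.** The two costs in *b)* coincide when the training set is closed under $x\mapsto\tilde x$. For real 2D images, this is augmentation by $180^\circ$ rotations.

## IV. Converses: The Width That Orthogonality Requires

### A. One Input Channel

An orthogonal bank adapted to the data need not resemble $D$, so the algebra in Theorem III.2 might appear avoidable. The main theorem shows that it is forced, even when a large loss is tolerated.

**Theorem IV.1** (Exponential width is necessary). *Let $K\ge4$, $\Gamma\ge1$ and $0<\delta\le1/(12K^2)$. Put $\kappa:=(K\Gamma/\delta)^C$ for a suitable absolute constant $C$. In every dimension $\nu$, there are a real image $x$, a parameter $\alpha>0$, and a TF bank $D$ of $K$ real linear-phase filters with the following properties. The image and the filters have radius at most $\kappa$, and $F_\alpha(D)\ge\mathcal E/\kappa$. If an orthogonal bank of any size $(R,K')$ satisfies*

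$$
F_\alpha^\perp(Q)\le\Gamma F_\alpha(D),\tag{7}
$$

*then there are $A_1,\dots,A_{K-2}\in\mathbb C^{K'\times R}$ with*

$$
\frac1R\sum_{k,l}\big\|A_k^HA_l+A_l^HA_k-2\delta_{kl}I\big\|_{\mathrm F}^2\le\delta^2.\tag{8}
$$

*If the bank is square, then $R\ge2^{K/2-3}$.*

**Corollary IV.2** (Sharp exponent and logarithmic decay). *Fix $\nu$.*

*a) Take $\delta=1/(12K^2)$ and $2\le\Gamma=2^{o(K)}$ in Theorem IV.1. The smallest area of a square bank satisfying (7) is $2^{K/2+o(K)}$.*

*b) Let $\pi(R)$ be the supremum of $(\min_QF_\alpha^\perp(Q)-F_\alpha(D))/\mathcal E$, where $Q$ is square of area $R=n^\nu$. The supremum runs over all nonzero training sets, all $\alpha$, and all linear-phase TF banks of radius at most $n^{1/4}$, with any number of filters. For large $R$,*

$$
(\log R)^{-C}\le\pi(R)\le C(\log R)^{-1/2}.
$$

*Proof.* See Section S.II.

### B. Two Input Channels

Color images and the later layers of a network have several channels. For two channels, set $d_k\circledast x:=d_{k,1}\circledast x^{(1)}+d_{k,2}\circledast x^{(2)}$. An orthogonal bank is now an isometry $W:\mathbb C^{2R}\to\mathbb C^{K'}$ with cost (3), and it is square when $K'=2R$.

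**Theorem IV.3** (No width suffices). *For $K\ge4$ and $\Gamma\ge1$, there are two two-channel images, a parameter $\alpha>0$, and a TF bank $D$ of $K$ filters, with images and filters of radius at most $(K\Gamma)^C$, such that every orthogonal bank satisfying (7) has*

$$
K'\ge(K-3)R.
$$

*For $K\ge6$, no square bank of any width satisfies (7).*

Section V proves Theorems IV.1 and IV.3.

## V. Proving the Converses via Sparse Square Roots

The hard image is the square root of a sum of squares of sparse filters. Any competitive bank yields another, nearly sparse, square root of the same operator. We show that this root is assembled from the original filters, and that its cross terms can cancel only through (5).

### A. Setup

Fix integers $J\ge2$ and $t$, and put

$$
N:=2Jt,\qquad q:=\lceil\sqrt t\,\rceil,\qquad Z:=\lceil N^{10}\sqrt q\,\rceil.
$$

We will choose *variables* $a_{k,i}\in[Z]$ and signs $\xi_{k,i}$ for $k\in[J]$ and $i\in[t]$. Let $\mathcal A_k:=\{\pm a_{k,i}:i\in[t]\}$ and $\mathcal A:=\bigcup_k\mathcal A_k$. With $T_a$ the shift by $a$ along the first axis, define

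$$
P_k:=\frac1{\sqrt{2t}}\sum_{i=1}^t\xi_{k,i}(T_{a_{k,i}}+T_{-a_{k,i}}),\quad P:=[P_1\cdots P_J],\quad\Lambda:=PP^H=\sum_kP_k^2.\tag{9}
$$

A *step* is a pair $(u,v)$ of nonzero formal sums of two signed variables, with $v\ne\pm u$. A *word* is a sequence of five steps with pairwise disjoint sets of variables. Its *displacement* is the value in $\mathbb Z^2$ of the sum of its steps.

**Lemma V.1** (Choice of offsets). *For $t\ge\max\{J,C\}$, the variables and signs can be chosen so that the following hold.*

- *(O1) A sum of at most eight signed variables vanishes only if it vanishes formally.*
- *(O2) At most $CN^{10}$ ordered $20$-tuples from $\mathcal A$ have sum zero.*
- *(O3) For all $k$ and $\theta$, both $\sum_i\xi_{k,i}\cos(a_{k,i}\theta)$ and $\sum_i\cos(a_{k,i}\theta)-\frac tZ\sum_{a=1}^Z\cos(a\theta)$ have modulus at most $C\sqrt{t\log t}$.*
- *(O4) For any $y_1,\dots,y_q,y_1',\dots,y_q'\in\mathbb Z^2$, a family of words with pairwise disjoint variables and displacements in $\{y_j'-y_i\}$ has at most $Cq\log t$ members.*

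*Proof.* See Section S.III.

Fix such a choice. By (O3), $\|\Lambda\|\le CJ\log t$. We write $X\lesssim Y$ for $X\le(J\Gamma\log t)^CY$.

A bounded operator $A$ is *periodic* if it commutes with translations by $n\mathbb Z^\nu$. If $A(\theta)$ is its polyphase matrix, set

$$
\tau(A):=\frac1R\int\operatorname{tr}A(\theta)\,d\theta,\qquad\|A\|_p^p:=\tau\big((A^HA)^{p/2}\big),
$$

with normalized measure. These norms satisfy Hölder's inequality. A quantity *per pixel* is its total over one period divided by $R$. For matrix entries, the period may be taken in the rows or in the columns. In particular, $\|A\|_2^2$ is the sum of squared moduli of entries per pixel. No constant below depends on $R$ or $K'$.

### B. Three Rigidity Lemmas

**Lemma V.2** (Sparse square roots). *Let $\alpha=t^{-3}$. Suppose that $U$ is periodic, $UU^H=\Lambda$, and the sum of $\phi_\alpha(U_{ij})$ per pixel is $\lesssim t^{-2}$. For $1\le m\le t^{1/18}$, there is a periodic $S$ with*

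$$
\|U-PS\|_4^4\lesssim1/m.
$$

*It has at most $2m$ nonzeros per column, at most $m^2$ nonzeros per row, and row norms $\lesssim1$.*

*Proof.* See Section S.IV.

**Lemma V.3** (Only antisymmetric terms cancel). *Let $B=[B_{kl}]_{k,l\in[J]}$ be periodic. Suppose that every block has at most $m\ge1$ nonzeros in each row and column, all of modulus at most $m$. Then*

$$
\sum_{k,l}\|B_{kl}+B_{lk}\|_2^2\le4\|PBP^H\|_2^2+(Jm\log t)^Ct^{-1/40}.
$$

*Proof.* See Section S.V.

**Lemma V.4** (Robust Hurwitz bound). *If $A_1,\dots,A_J\in\mathbb C^{R\times R}$ satisfy (8) with $\delta\le1/(12J^2)$, then $R\ge2^{J/2-2}$.*

*Proof.* See Section S.VI.

### C. Proof of Theorem IV.1

*1) The image and the filters.* Take $J=K-2$ and $\alpha=t^{-3}$. Identify convolution operators with their frequency responses. For $\lambda:=\|\Lambda\|$ and $j_0:=\lceil\lambda t^2\rceil$, define

$$
\psi(s):=\lambda^{-1/2}\sum_{0\le j<j_0}\binom{2j}{j}4^{-j}(1-s/\lambda)^j,\qquad\gamma(s):=\sqrt s\,\psi(s).
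$$

The full series sums to $s^{-1/2}$, and its coefficients decrease. Thus, on $[0,\lambda]$,

$$
0\le1-\gamma(s)\le(1-s/\lambda)^{j_0},\qquad s(1-\gamma(s))\le t^{-2}.\tag{10}
$$

Let the first $J$ filters have responses $P_k\psi(\Lambda)$. They are real and symmetric, and their squared responses sum to $\gamma(\Lambda)^2\le1$. By the Fejér–Riesz theorem, $1-\gamma(\Lambda)^2=|\hat f|^2$ for a real finite filter $f$ along the first axis. Adding the symmetric and antisymmetric parts of $f$ gives a linear-phase TF bank $D$ of $K$ filters.

Let $x^\circ$ have Fourier transform $\Lambda^{1/2}$, and let the training image $x$ have transform $\Lambda\psi(\Lambda)$. The image $x$ and the filters have radius at most $t^C$, and $\|x-x^\circ\|_2^2\le t^{-2}$ by (10).

For $x^\circ$, use the impulse response of $P_k$ as the $k$th code for $k\le J$, and zero as the last two codes. This gives

$$
F_\alpha(D;x^\circ)\le2Jt\alpha+\tfrac12\int\Lambda\big[(1-\gamma(\Lambda))^2+1-\gamma(\Lambda)^2\big]\le(2J+1)t^{-2}.
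$$

By (4), $F_\alpha(D;x)\lesssim t^{-2}$. Every TF bank has $F_\alpha\ge\min\{\mathcal E,\alpha\}$, and here $\alpha\le\mathcal E\le J/2$. Hence $F_\alpha(D;x)\ge\mathcal E/(Jt^3)$.

*2) Extracting the relations.* Suppose that (7) holds. Then $F^\perp_\alpha(Q;x^\circ)\lesssim t^{-2}$ by (4). Let $\mathbf W$ be the periodic isometry that applies $W$ on every tile, and put $U:=\Lambda^{1/2}\mathbf W^H$. Then $UU^H=\Lambda$.

The columns of $U^H$ are the tile transforms of the translates of $x^\circ$. By (3), the sum of $\phi_\alpha(U_{ij})$ per pixel therefore equals $F^\perp_\alpha(Q;x^\circ)$, and Lemma V.2 applies.

Write $S_k$ for the block of $S$ that multiplies $P_k$, and put $B:=SS^H-I$. Then

$$
\|PBP^H\|_2=\|PSS^HP^H-UU^H\|_2\le\|U-PS\|_4\big(\|U\|_4+\|PS\|_4\big)\lesssim m^{-1/4}.
$$

Each row and column of $B$ has at most $2m^3+1$ nonzeros, all of modulus $\lesssim1$. Lemma V.3 gives

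$$
\sum_{k,l}\|S_kS_l^H+S_lS_k^H-2\delta_{kl}I\|_2^2\lesssim m^{-1/2}+m^Ct^{-1/40}.\tag{11}
$$

Choose $m=t^c$ with a small absolute $c>0$, so that the right side is $\lesssim t^{-c/2}$. Then choose $t=\lceil(K\Gamma/\delta)^{C'}\rceil$ with a large absolute $C'$. The left side of (11) is now at most $\delta^2$.

That side is an average over $\theta$, so $A_k:=S_k(\theta)^H$ satisfies (8) for some $\theta$. For $K'=R$, Lemma V.4 gives $R\ge2^{K/2-3}$. ∎

### D. Proof of Theorem IV.3

Take $J=K-2$, and apply Lemma V.1 with $2J$ in place of $J$. Let $P^{(1)}:=[P_1\cdots P_J]$ and $P^{(2)}:=[P_{J+1}\cdots P_{2J}]$ be the two rows of a $2\times J$ matrix $\Pi$. Put $\boldsymbol\Lambda:=\Pi\Pi^H$, and define $\psi$ with $\lambda=\|\boldsymbol\Lambda\|$.

The matrix Fejér–Riesz theorem [14] factors a positive semidefinite matrix trigonometric polynomial in one variable as $\hat f^H\hat f$, with $\hat f$ a square polynomial matrix of no larger degree. Apply it to $I-\gamma(\boldsymbol\Lambda)^2$. The filters are the $J$ rows of $\Pi^H\psi(\boldsymbol\Lambda)$ and the two rows of $\hat f$. The training images are the two columns of $\boldsymbol\Lambda\psi(\boldsymbol\Lambda)$. The computation in Section V-C, with traces and with codes $\Pi^H$, gives $F_\alpha(D)\lesssim t^{-2}$ for $\alpha=t^{-3}$.

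Under (7), split $U:=\boldsymbol\Lambda^{1/2}\mathbf W^H$ into its two block rows $U^{(1)},U^{(2)}$. They satisfy $U^{(c)}U^{(c')H}=P^{(c)}P^{(c')H}$. Lemma V.2 uses only (O1) and (O3), so it applies to each block and gives $S^{(1)}$ and $S^{(2)}$. Hölder's inequality yields

$$
\big\|P^{(1)}\big(S^{(1)}S^{(2)H}-I\big)P^{(2)H}\big\|_2\lesssim m^{-1/4}.
$$

Apply Lemma V.3 to the $2J\times2J$ block matrix whose upper right corner is $S^{(1)}S^{(2)H}-I$ and whose other corners vanish. Choosing $m$ and $t$ as before, with $\delta=1$, gives $\|S^{(1)}S^{(2)H}-I\|_2^2\le1$.

The polyphase matrix of $S^{(1)}S^{(2)H}$ has size $JR\times JR$ and rank at most $K'$. Its squared Frobenius distance from $I$ is therefore at least $JR-K'$. Hence $K'\ge(J-1)R$. ∎

## VI. Results and Discussion

Table I summarizes the worst-case requirements, for filter radii and inverse accuracies polynomial in $K$.

**Table I.** Orthogonal banks that match a $K$-filter tight frame

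| Tight frame | Sufficient | Necessary |
|---|---|---|
| One channel, linear phase | square, $R=2^{K/2+O(\log K)}$ | $R\ge2^{K/2-3}$ if square |
| One channel, data closed under $x\mapsto\tilde x$ | square, $R=2^{K+O(\log K)}$ | $R\ge2^{K/2-3}$ if square |
| Two channels | $K'=KR$ (Section S.I) | $K'\ge(K-3)R$ |

Thus "more" and "wider" kernels are very different resources. For one channel, removing the redundancy of two further linear-phase filters costs a doubling of the kernel area, up to an overall polynomial factor. The converses use only that $\mathbf W$ is a periodic isometry. They therefore also cover lapped transforms and paraunitary banks with decimation lattice $n\mathbb Z^\nu$ and arbitrarily long filters.

The results concern the training cost. They do not assert that natural images are as hard as the constructed ones, or that a local algorithm finds the folded bank. For $K'>R$ with one channel, Theorem III.2 and (8) relate the tradeoff to the rectangular Hurwitz problem [9], whose optimal sizes we do not determine.

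## VII. Conclusion

For single-channel, linear-phase tight frames, the orthogonality constraint of CAOL loses nothing in the limit of wide kernels. In the worst case that limit is approached only logarithmically, and the required kernel area is $2^{K/2+o(K)}$. Folding relies on the commutativity of scalar convolutions, and it already fails with two channels. The exact exponent for filters without linear phase remains between $K/2$ and $K$, for data closed under $x\mapsto\tilde x$.

## Appendix: Notation

We write $[J]=\{1,\dots,J\}$, $(\cdot)^H$ for the adjoint, and $\delta_{kl}$ for the Kronecker symbol. The norm $\|\cdot\|$ is the Euclidean norm for vectors and the operator norm for operators, and $\|\cdot\|_{\mathrm F}$ is the Frobenius norm. The letter $C$ denotes absolute constants that may differ between occurrences. Integer offsets act along the first axis of $\mathbb Z^\nu$.

---

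# Supplementary Material

## S.I. Proof of Theorem III.2

Put $b:=\lceil6\nu r/\epsilon\rceil\le7\nu r/\epsilon$. Pack $\lfloor n/b\rfloor^\nu$ cubes of side $b$ into the patch, and form as many groups of $M$ cubes as possible, say $g$. Call a position in a cube *interior* if its neighborhood of radius $r$ lies in that cube. Since $n\ge3\nu bM^{1/\nu}/\epsilon$, the interior positions of the grouped cubes make up a fraction

$$
\vartheta:=\frac{gM(b-2r)^\nu}{R}\ge\Big(1-\frac{2\nu r}b\Big)\Big(1-\frac{\nu b}n-\frac{Mb^\nu}{n^\nu}\Big)\ge1-\epsilon.
$$

Let $C_k$ be circular convolution by $d_k$ on a cube. These matrices and their adjoints commute, and the TF condition gives $\sum_kC_k^HC_k=I$.

*a)* Multiplying a filter by $\sqrt{-1}$ preserves its cost, so we may assume $C_k=C_k^H$. For independent random signs $\varepsilon_k$, put

$$
T:=\sum_k\varepsilon_kA_k\otimes C_k.
$$

By (5), $T^HT=I\otimes\sum_kC_k^2=I$. Let $W$ apply $T$ on each group and the identity on the remaining pixels. It is an isometry with at most $(M'/M)R$ rows.

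At an interior position, circular and ordinary convolution agree. Each row of $A_k$ has at most one nonzero, of modulus one. An interior output thus equals $\sum_k\varepsilon_ky_k$, where $y_k$ is zero or a unimodular multiple of one value of $d_k\circledast x_l$. Moreover,

$$
\mathbb E\,\phi_\alpha\Big(\sum_k\varepsilon_ky_k\Big)\le\min\Big\{\tfrac12\sum_k|y_k|^2,\alpha\Big\}\le\sum_k\phi_\alpha(y_k).
$$

Each $A_k$ has $M$ nonzeros. Summing over patch positions, the interior outputs contribute at most $\vartheta F_\alpha(D)$ to (3) in expectation.

The same count with $|y|^2/2$ in place of $\phi_\alpha$ is an equality, and gives $\vartheta\mathcal E$. All outputs together give $\mathcal E$, so the other outputs cost at most $(1-\vartheta)\mathcal E$ in expectation. Therefore

$$
\mathbb E\,F^\perp_\alpha\le\vartheta F_\alpha(D)+(1-\vartheta)\mathcal E,\tag{S.1}
$$

and some choice of signs proves *a)*.

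*b)* Let $E_k:=\sigma_z^{\otimes(k-1)}\otimes\left[\begin{smallmatrix}0&1\\0&0\end{smallmatrix}\right]\otimes I$, of size $2^K$. These real matrices satisfy $E_kE_l+E_lE_k=0$ and $E_kE_l^H+E_l^HE_k=\delta_{kl}I$. Hence

$$
T:=\sum_k\varepsilon_k(E_k\otimes C_k+E_k^H\otimes C_k^H)
$$

is Hermitian with $T^2=I$. For each $k$, half of the block rows contain one copy of $\pm C_k$, and the other half contain one copy of $\pm C_k^H$. The argument for (S.1) applies with the mean of $F_\alpha(D)$ and $F_\alpha(\tilde D)$. ∎

For two channels, take $M=1$ and let $T$ stack the matrices $C_k\in\mathbb C^{b^\nu\times2b^\nu}$. The same count gives (S.1) with $K'\le KR$.

## S.II. Proof of Corollary IV.2

*a)* Theorem IV.1 gives the lower bound. Theorem III.2 with $r\le\kappa$ and $\epsilon=1/\kappa$ gives cost at most $2F_\alpha(D)$, with $R=2^{K/2+o(K)}$.

*b)* For the lower bound, use Theorem IV.1 with $K=\lceil2\log_2R\rceil+7$, $\Gamma=2$ and $\delta=1/(12K^2)$. For large $R$, we have $\kappa\le(\log R)^C\le n^{1/4}$, and the excess cost is at least $\mathcal E/\kappa$.

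For the upper bound, take $p:=\lfloor\frac12\log_2R\rfloor$ matrices from (6), of size $M\le R^{1/4}$, and take $\epsilon=n^{-1/8}$. The size condition of Theorem III.2 holds for large $R$. Assign independent uniform labels $h(k)\in[p]$, and use $T:=\sum_k\varepsilon_kA_{h(k)}\otimes C_k$ in Section S.I. This matrix is Hermitian, with

$$
T^2-I=I\otimes\sum_{k\ne l,\ h(k)=h(l)}\varepsilon_k\varepsilon_lC_kC_l.
$$

Thus $\mathbb ET^2=I$, which is enough for (S.1), and $\mathbb E(T^2-I)^2\preceq(2/p)I$.

Replace $T$ by the unitary matrix $\operatorname{sgn}T$, with $\operatorname{sgn}0:=1$. Since $(T-\operatorname{sgn}T)^2\preceq(T^2-I)^2$, Minkowski's inequality shows that $(\mathbb EF_\alpha^\perp)^{1/2}$ increases by at most $(2\mathcal E/p)^{1/2}$. The right side of (S.1) is at most $\mathcal E$. The relative excess is therefore at most $\epsilon+2\sqrt{2/p}+2/p$. ∎

## S.III. Proof of Lemma V.1

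Choose all variables and signs independently and uniformly. We show that each property fails with probability below $1/4$.

*(O1)* There are at most $(N+1)^8$ formal sums. Each nonzero one vanishes with probability at most $1/Z$.

*(O2)* At most $19!!\,N^{10}$ tuples vanish formally. The expected number of other vanishing tuples is at most $N^{20}/Z\le N^{10}$. Apply Markov's inequality.

*(O3)* Both sums have independent, bounded, centered terms, and derivatives of modulus at most $2tZ\le t^C$. Apply Hoeffding's inequality on a grid of spacing $1/(tZ)$, with a union bound over the grid and over $k$.

*(O4)* The two components of a step are linearly independent forms in the variables, since both have coefficient $\ell^1$-norm two and $v\ne\pm u$. The two components of a word's displacement are then also independent forms, as one sees by restricting to the variables of its first step. A given displacement therefore has probability at most $Z^{-2}$.

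Reduce the $2q$ points modulo $21Z$, leaving $(21Z)^{4q}$ possibilities. Displacements lie in $[-10Z,10Z]^2$, so their residues determine them. There are at most $N^{20}$ words. For fixed residues of the points, the probabilities that the individual words match a difference thus sum to at most $N^{20}q^2/Z^2\le q$.

Words with disjoint variables match independently. Hence $h$ such matching words exist with probability at most $q^h/h!$, which is at most $2^{-h}$ for $h\ge2eq$. Take $h=\lceil5q\log_2(21Z)\rceil$ and apply a union bound. ∎

## S.IV. Proof of Lemma V.2

Call a column $p_h$ of $P$, with $h=(k,i)$, an *atom*. We identify it with its support $i+\mathcal A_k$, on which its $2t$ entries have modulus $(2t)^{-1/2}$. Put $\mu:=t^{1/9}$ and

$$
\Delta(v):=(J+2)\|v\|^2-v^H\Lambda v.
$$

**Lemma S.1.** *Let $v$ be supported on $Y$, with $|Y|\le\mu t$. Let $\mathcal H_0$ be the set of atoms with at least $t$ points in $Y$. Put $s_h:=p_h^Hv$ on $\mathcal H_0$ and $s_h:=0$ elsewhere. Then $|\mathcal H_0|\le2|Y|/t$ and*

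$$
\|v-Ps\|^2\le5\Delta(v)+C\mu^{-1}\|v\|^2.
$$

*Proof.* Call an atom *heavy* if it has at least $\mu^6$ points in $Y$, and let $\mathcal H$ be the set of heavy atoms. By (O1), two atoms share at most two points. Thus $j$ atoms with at least $e$ points each in $Y$ cover at least $je-j(j-1)\ge je/2$ points of $Y$, provided $j\le e/2$. This gives $|\mathcal H|\le2\mu^4$, and then $|\mathcal H_0|\le2|Y|/t$.

We claim that the restriction $G$ of $\Lambda-JI-2\sum_{h\in\mathcal H}p_hp_h^H$ to $Y\times Y$ satisfies

$$
\|G\|\le C/\mu.\tag{S.2}
$$

Distinct points $y,y'$ share an atom only if $y-y'=a+b$ with $a,b$ in the same $\mathcal A_k$. If $a\ne b$, they share exactly two atoms, which contribute equally to $\Lambda=\sum_hp_hp_h^H$. Then $G(y,y')=0$ when exactly one of the two is heavy.

Consider the diagonal, the pairs with $a=b$ in a heavy atom, and the pairs in two heavy atoms. These entries of $G$ have absolute row sums at most $C|\mathcal H|^2/t\le C/\mu$.

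The remaining part $G_0$ consists of pairs that share no heavy atom. Its entries have modulus at most $1/t$. Suppose that $w$ is adjacent in $G_0$ to distinct points $y$ and $y'$. Then $w=y+a+b=y'+a'+b'$, so that $y'-y=a+b-a'-b'$. By (O1), $y'-y$ determines the reduced form of this sum. There are two cases.

- If no terms cancel, there are at most six choices of $w$.
- Otherwise, after relabeling, $b=b'$, and there are at most two choices of $a$. The point $w$ lies in the atom $(y+a)+\mathcal A_k$, where $a\in\mathcal A_k$. This atom contains both $y$ and $w$, so it is not heavy.

Hence there are at most $2\mu^6$ choices of $w$. The absolute row sums of $G_0^2$ are at most $t^{-2}|Y|(1+2\mu^6)\le3\mu^{-2}$, which proves (S.2).

Normalize $\|v\|=1$, and put $\sigma_h:=p_h^Hv$ on $\mathcal H$ and zero elsewhere. The Gram matrix of the heavy atoms is within $|\mathcal H|/t\le1/\mu$ of $I$. So $\|\sigma\|^2\le2$, and (S.2) gives

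$$
\|v-P\sigma\|^2\le1-\|\sigma\|^2+C/\mu\le\tfrac12\Delta(v)+C/\mu.
$$

Now restrict the heavy atoms to the complement of $Y$. Their Gram matrix has off-diagonal entries of modulus at most $1/t$, and diagonal entries at least $1/2$ on $\mathcal H\setminus\mathcal H_0$. Since $v$ vanishes there,

$$
\tfrac12\|\sigma-s\|^2\le\|v-P\sigma\|^2+C/\mu.
$$

Combining these bounds with $\|v-Ps\|^2\le2\|v-P\sigma\|^2+4\|\sigma-s\|^2$ proves the lemma. ∎

We now prove Lemma V.2. Let $V$ keep the entries of $U$ with $|U_{ij}|^2\ge2\alpha$. It has $\lesssim t$ nonzeros per pixel, and $\|U-V\|_2\lesssim1/t$. The columns of $V$ and $U$ satisfy $\|v_j\|\le\|u_j\|\le\|\Lambda\|^{1/2}\lesssim1$.

By (O1), $\tau(P_k^2)=1$, $\tau(P_k^2P_l^2)=1$ for $k\ne l$, and $\tau(P_k^4)=3-3/(2t)$. The sum of $\Delta(u_j)$ per pixel therefore equals

$$
\tau\big((J+2)\Lambda-\Lambda^2\big)=3J/(2t).
$$

Replacing $u_j$ by $v_j$ changes this sum by $\lesssim1/t$. There are $\lesssim1/\mu$ columns of $V$ per pixel with more than $\mu t$ nonzeros, and each has $|\Delta(v_j)|\lesssim1$. Apply Lemma S.1 to all other columns. It gives vectors $s_j$ for which the sum of $\|v_j-Ps_j\|^2$ per pixel is $\lesssim1/\mu$.

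Let $U_0$ keep the columns of $U$ for which $v_j$ has at most $mt$ nonzeros. Then $\|U-U_0\|_2^2\lesssim1/m$ and $\|U-U_0\|\lesssim1$.

On the kept columns, define $S_{hj}:=(P^HU)_{hj}$ for $h$ in the set $\mathcal H_0$ of $v_j$, and set all other entries to zero. Using $U$ in place of $V$ here changes $S$ by $\lesssim1/t$ in $\|\cdot\|_2$, so $\|U_0-PS\|_2^2\lesssim1/\mu$. The matrix $S$ has at most $2m$ nonzeros per column and $\lesssim1$ per pixel. Its row norms are at most $\|P^HU\|\lesssim1$.

Set to zero the rows with more than $m^2$ nonzeros. There are $\lesssim m^{-2}$ such rows per pixel, and $m^2\le\mu$, so now $\|U_0-PS\|_2^2\lesssim m^{-2}$. By Cauchy–Schwarz,

$$
\|S^Hy\|^2\le2m\sum_{h,j}|S_{hj}|^2|y_h|^2\lesssim m\|y\|^2,
$$

and hence $\|U_0-PS\|^2\lesssim m$. Applying $\|A\|_4^4\le\|A\|^2\|A\|_2^2$ to $U-U_0$ and to $U_0-PS$ finishes the proof. ∎

## S.V. Proof of Lemma V.3

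In this section, $\lesssim$ hides powers of $Jm\log t$. Let $X\subset\mathbb Z^\nu\times\mathbb Z^\nu$ be the union of the supports of the blocks $B_{kl}$. It has $\lesssim1$ points in each row and column. Join $(i,j)\in X$ to $(i+u,j+v)\in X$ whenever $(u,v)$ is a step. This graph is undirected, and by (O1) each directed edge determines its step.

**Lemma S.2.** *If this graph has $\eta t^2$ directed edges per pixel, then $\eta\lesssim t^{-1/40}$.*

*Proof.* Given a starting point and either $u$ or $v$, there are $\lesssim1$ possible endpoints. Every vertex thus has degree $\lesssim t^2$, and $\lesssim t$ of its edges use a specified variable. Consequently, $\lesssim t^9$ walks of length five from a given vertex use a specified variable. The same bound holds for walks in which two steps share a variable.

By averaging, some $Z$ consecutive rows along the first axis are the origin of at least $Z\eta t^2$ edges. These edges end within a segment of $5Z$ rows. Let $X_0$ be the part of $X$ in that segment, padded with isolated points so that $Z\le|X_0|\lesssim Z$.

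A graph on $X_0$ with average degree $\bar d$ has at least $|X_0|\bar d^{\,5}$ walks of length five [15]. So either $\eta^5\lesssim1/t$, and we are done, or $\gtrsim Z\eta^5t^{10}$ walks in $X_0$ are words.

By (O2), $\lesssim t^{10}$ pairs of sequences $(u_1,\dots,u_5)$ have equal sums. From a given start, each sequence is followed by $\lesssim1$ walks. Thus $\lesssim Zt^{10}$ pairs of walks share both their start and their end. By Cauchy–Schwarz, $\gtrsim Z\eta^{10}t^{10}$ ordered pairs of vertices are joined by a word. Fix one word for each such pair.

Sample $y_1,\dots,y_q,y_1',\dots,y_q'$ independently and uniformly from $X_0$. The expected number of index pairs $(i,j)$ for which $y_i$ is joined to $y_j'$ is

$$
\gtrsim q^2\eta^{10}t^{10}/Z\gtrsim q^{3/2}\eta^{10}.
$$

Condition on $y_i$ and $y'_j$ for a joined pair. Its word has at most $20$ variables. Any other index pair has at least one endpoint that is still uniform, so it is joined by a word sharing one of these variables with probability $\lesssim t^9/Z$. The probability of any such conflict is $\lesssim q^2t^9/Z\lesssim t^{-1/4}$. We may assume that it is at most $1/2$, since otherwise $t\lesssim1$ and the degree bound proves the lemma.

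Discard all pairs that have a conflict. For some sample, $\gtrsim q^{3/2}\eta^{10}$ words with pairwise disjoint variables remain. Apply (O4) to the first coordinates of the row and column indices of the sampled points. It gives $q^{3/2}\eta^{10}\lesssim q$, and hence $\eta\lesssim t^{-1/40}$. ∎

Write $P_kP_{k'}=\sum_uw_{kk'}(u)T_u$. The coefficients are real and even, with $w_{kk'}(0)=\delta_{kk'}$ and $|w_{kk'}(u)|\le1/t$ for $u\ne0$. With $\langle A,A'\rangle:=\tau(A^HA')$,

$$
\|PBP^H\|_2^2=\sum_{k,l,k',l'}\sum_{u,v}w_{kk'}(u)\,w_{ll'}(v)\,\langle B_{k'l'},T_uB_{kl}T_v\rangle.\tag{S.3}
$$

Put $B^\pm_{kl}:=(B_{kl}\pm B_{lk})/2$. We divide the terms of (S.3) into five classes.

*1) $u=v=0$.* These terms give $\|B\|_2^2=\|B^+\|_2^2+\|B^-\|_2^2$.

*2) Exactly one of $u,v$ is zero.* There are $\lesssim1$ pairs of points of $X$ per pixel in a common row or column. These terms contribute $\lesssim1/t$ in modulus.

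*3) $u,v\ne0$ and $v\ne\pm u$.* Steps are closed under $v\mapsto-v$. By Lemma S.2, these terms contribute $\lesssim t^{-1/40}$ in modulus.

*4) $v=-u\ne0$.* By (O1), only $\{l,l'\}=\{k,k'\}$ contributes. Consider the unitary maps $\mathcal T_aA:=T_aAT_{-a}$. Let $\Phi_k$ be their average over $a\in\mathcal A_k$, and $\Phi$ their average over $1\le|a|\le Z$. Both are self-adjoint contractions. The spectral theorem and (O3) give $\|\Phi_k-\Phi\|\lesssim t^{-1/2}$.

For $k\ne k'$, we have $\sum_{u\ne0}w_{kk'}(u)^2\mathcal T_u=\Phi_k\Phi_{k'}$. For $k=k'$, this sum is within $C/t$ of $2\Phi_k^2$. Up to an error $\lesssim t^{-1/2}$, the class therefore contributes

$$
\sum_{k,k'}\Big(\langle B_{k'k'},\Phi^2B_{kk}\rangle+\langle B_{k'k},\Phi^2B_{kk'}\rangle\Big)=\Big\|\Phi\sum_kB_{kk}\Big\|_2^2+\|\Phi B^+\|_2^2-\|\Phi B^-\|_2^2,
$$

where $\Phi$ acts blockwise. This is at least $-\|\Phi B^-\|_2^2$.

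*5) $v=u\ne0$.* The same argument gives at least $-\|\Phi'B^-\|_2^2$, up to the same error. Here $\Phi'$ is the average of $A\mapsto T_aAT_a$ over $1\le|a|\le Z$.

The contractions $\Phi$ and $\Phi'$ commute, so $(I-\Phi^2)(I-\Phi'^2)\succeq0$. Hence

$$
\|B^-\|_2^2-\|\Phi B^-\|_2^2-\|\Phi'B^-\|_2^2\ge-\|\Phi\Phi'B^-\|_2^2.
$$

Each entry of $\Phi\Phi'B^-$ is an average of $4Z^2$ distinct entries of $B^-$ that lie in $4Z+1$ rows. Its modulus is therefore $\lesssim1/Z$. The sum of these moduli per pixel is $\lesssim1$, so $\|\Phi\Phi'B^-\|_2^2\lesssim1/Z$.

Adding the five classes gives $\|B^+\|_2^2-\|PBP^H\|_2^2\lesssim t^{-1/40}$, which is the claim. ∎

## S.VI. Proof of Lemma V.4

Use $\|\cdot\|_2=R^{-1/2}\|\cdot\|_{\mathrm F}$ and the corresponding normalized norm $\|\cdot\|_4$. Let $W_k$ be a unitary polar factor of $A_k$. For $s\ge0$, both $|s-1|$ and $(s-1)^2$ are at most $|s^2-1|$. Thus $\|A_k-W_k\|_2$ and $\|A_k-W_k\|_4^2$ are at most $\delta/2$. Expanding the products gives

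$$
\|W_k^HW_l+W_l^HW_k\|_2\le4\delta,\qquad k\ne l.
$$

The unitary matrices $G_k:=W_J^HW_k$, for $k<J$, therefore satisfy $\|G_k+G_k^H\|_2\le4\delta$, and $\|G_kG_l+G_lG_k\|_2\le12\delta$ for $k\ne l$.

For a set $\mathcal I\subset[J-1]$ of even size, let $G_{\mathcal I}$ be the ordered product of the $G_k$ with $k\in\mathcal I$. Put $s_k=-1$ for $k\in\mathcal I$ and $s_k=1$ otherwise. Moving $G_k$ through the product gives

$$
\|G_kG_{\mathcal I}G_k^H-s_kG_{\mathcal I}\|_2\le12J\delta.
$$

Let $\mathcal G_k$ denote conjugation by $G_k$, a unitary map on the $R^2$-dimensional space of matrices. For $s\in\{\pm1\}^{J-1}$, define the ordered product $\mathcal M_s:=\prod_k\frac12(I+s_k\mathcal G_k)$. Summing over one sign at a time gives $\sum_s\mathcal M_s^H\mathcal M_s=I$.

For the sign pattern of $\mathcal I$, each factor is a contraction that moves the unit vector $G_{\mathcal I}$ by at most $6J\delta$. Hence $\|\mathcal M_sG_{\mathcal I}\|_2\ge1-6J^2\delta\ge1/2$. There are $2^{J-2}$ such patterns, so taking traces gives $R^2\ge2^{J-2}/4$. ∎
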